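\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def\P{\mathbb{P}}
\def\T{\mathcal{T}}
\def\et{\textit{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Queueing Bounds without Martingales\\ for Tilt-Associated Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tightest bounds of the stochastic network calculus (SNC) rest on martingales, which must be constructed for each traffic model. Traffic without such a structure is usually handled with the Union Bound, at a loss of orders of magnitude. This paper shows that, at a single constant-rate node, positive dependence can take the place of the martingale. Call a stationary flow \textit{tilt-associated} if its increments are associated and remain so under exponential tilting. This class is closed under independent multiplexing. It contains birth-death Markov fluids with monotone rates, On-Off sources with log-convex (possibly heavy-tailed) sojourn densities, Poisson session traffic, and fractional Brownian motion with $H\geq1/2$. For tilt-associated traffic we prove that the sum over time scales in the standard SNC bound can be replaced by its largest term. As a result, the effective bandwidth approximation $e^{-\gamma\sigma}$ is an upper bound on the backlog tail. For fluid traffic so is $2Ke^{-\gamma\sigma}$, where the bufferless Chernoff bound $K$ is exponential in the number of flows. Moreover, the backlog tail is at most $16(I\log I)e^{-I}$ whenever the many-sources (inf-sup) exponent $I$ is at least $2$, at every load and for any number of flows. The order $I\log I$ is optimal over the class. Per-flow delay bounds for FIFO, SP, and EDF scheduling follow as well.
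\end{abstract}

\section{Introduction}
The effective bandwidth theory describes an arrival process $A(t)$ by the function
\begin{equation*}
\alpha(\theta,t):=\frac{1}{\theta t}\log E\left[e^{\theta A(t)}\right]
\end{equation*}
(see Kelly~\cite{Kelly96}). It offers two estimates for the steady-state backlog $Q$ at a server with capacity $C$. The large-buffer estimate is $\P(Q>\sigma)\approx e^{-\gamma\sigma}$, where $\alpha(\gamma,\infty)=C$ (see Glynn and Whitt~\cite{GW94}). The many-sources estimate is $\P(Q>\sigma)\approx e^{-I}$, where
\begin{equation}
I=\inf_{t>0}\,\sup_{\theta>0}\,\theta\left(\sigma+Ct-t\alpha(\theta,t)\right)\label{eq:infsup}
\end{equation}
(see Botvich and Duffield~\cite{BD95} and Courcoubetis and Weber~\cite{CW96}). The second remains meaningful for long-range dependent traffic. Both come from limit theorems, so neither is a guarantee for a given finite system.

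The stochastic network calculus (SNC) turns the same traffic description into guarantees by applying the Union Bound over all time scales (see, e.g., Li~\et~\cite{LBL07}, or Rizk and Fidler~\cite{RF09} for fractional Brownian motion). Ciucu, Poloczek, and Schmitt~\cite{CPS13} showed that this step costs several orders of magnitude for Markov-Modulated On-Off (MMOO) flows. For $n$ identical such flows, and building on Palmowski and Rolski~\cite{PR96}, they obtained per-flow bounds of the form $K_1^ne^{-\gamma\sigma}$ with $K_1<1$. These capture an exponential multiplexing gain which Choudhury~\et~\cite{CLW96} had observed numerically for bursty sources.

The tool behind such bounds is an exponential martingale, as in Kingman~\cite{Kingman64} and Duffield~\cite{Duffield94}. It has since been carried to further Markovian and autoregressive models~\cite{PC14,CP18}, and to tandems~\cite{Bouillard22}. It has two limitations, both visible in~\cite{CPS13}. Beyond identical MMOO flows, the prefactor is an implicit function of eigenvectors, from which the multiplexing gain is hard to read. For self-similar traffic, which is left there as a challenge, there is no positive decay rate $\gamma$ around which to build the martingale. Is the Markov structure, then, really the reason why sharp bounds exist?

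In this paper we show that positive dependence is enough. We work with stationary flows whose increments are associated under every exponential tilt (Definition~\ref{def:ta}). Many common models of bursty traffic are \textit{tilt-associated} in this sense, and so are their independent superpositions (Proposition~\ref{prop:class}). For such traffic, at a single node, we prove the following.
\begin{enumerate}
\item The effective bandwidth is a sample-path envelope, with no slack rate and no prefactor (Theorem~\ref{th:spb}):
\begin{equation}
\P\left(\sup_{t>0}\left\{A(-t,0)-t\alpha(\theta,t)\right\}>\sigma\right)\leq e^{-\theta\sigma}~.\label{eq:env}
\end{equation}
\item The large-buffer estimate $e^{-\gamma\sigma}$ is an upper bound. For fluid traffic it improves to $2Ke^{-\gamma\sigma}$, where $K$ is the Chernoff bound for the instantaneous rate to exceed $C$ (Theorem~\ref{th:exp}). For $n$ identical MMOO flows, $K$ is exactly the prefactor $K_1^n$ of~\cite{CPS13}.
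\item The many-sources estimate is an upper bound up to a factor which depends on nothing but $I$: if $I\geq2$ then $\P(Q>\sigma)\leq16(I\log I)e^{-I}$ (Theorem~\ref{th:dts}).
\item No factor of smaller order than $I\log I$ is valid for the whole class (Theorem~\ref{th:opt}).
\end{enumerate}
None of these bounds assumes a Markov structure, a mixing rate, a peak rate, or ergodicity.

Several ingredients are known. The telescoping step in the proof of Theorem~\ref{th:spb} is that of Newman and Wright~\cite{NW82}, who extended Doob's inequality to centered sums of associated variables and, more generally, to demimartingales. Angrishi and Killat~\cite{AK11} proposed demimartingale inequalities in SNC for tandems of GI/GI/1 queues. Averaging over $\theta$ is the method of mixtures of Robbins and Siegmund~\cite{RS70}. For Gaussian traffic, Eq.~(\ref{eq:env}) also follows from the comparison with time-changed Brownian motion of D\k{e}bicki~\et~\cite{DMR98}. In the many-sources limit, the link between positive dependence and multiplexing gain was pointed out in~\cite{BD95}. What we add is the use of association \textit{under the tilted measure}, and its combination with the maximal ergodic inequality. To the best of our knowledge, the four statements above are new in this generality.

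Section~\ref{sec:idea} explains the approach informally. Section~\ref{sec:model} defines the traffic class and the queueing model. Section~\ref{sec:bounds} proves the bounds, applies them to scheduling, and examines their tightness, and Section~\ref{sec:concl} concludes. The Appendix verifies the traffic examples and lists the results which we quote.

\section{Three Ways to Combine Time Scales and One Obstacle}\label{sec:idea}
Let $Y(t)$ be the arrivals minus the capacity over the last $t$ time units, so that $Q=\sup_{t\geq0}Y(t)$. Each time scale has its own Chernoff bound $E[e^{\theta(Y(t)-\sigma)}]$. In discrete time these can be combined in three ways:
\begin{equation*}
\inf_\theta\sum_tE\left[e^{\theta(Y(t)-\sigma)}\right]~\geq~\inf_\theta\sup_tE\left[e^{\theta(Y(t)-\sigma)}\right]~\geq~\sup_t\inf_\theta E\left[e^{\theta(Y(t)-\sigma)}\right]~.
\end{equation*}
The first is the standard SNC bound on $\P(Q>\sigma)$. The second is what Doob's inequality gives for independent increments. The third equals $e^{-I}$, and is often adopted as an approximation (see, e.g., Boorstyn~\et~\cite{BBLO00}).

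The obstacle to using the second expression for correlated traffic is that
\begin{equation*}
M(t):=e^{\theta Y(t)}\big/E\left[e^{\theta Y(t)}\right]
\end{equation*}
is no longer a martingale. For bursty traffic it tends to rise after heavy arrivals and to fall after light ones. The usual remedy is to cancel this drift with an eigenvector.

For an overflow probability, however, the drift has the favorable sign. The paths which have already crossed the level are the heavy ones, so $M(t)$ gains mass on them after the crossing. Since the total mass is always one, the mass collected at the crossing times is at most one. The correlation inequality needed here is one under the measure weighted by $M(t)$, and this leads to our definition.

Some condition on the dependence cannot be avoided. For fractional Brownian motion with Hurst parameter $H$, the ratio $\P(Q>\sigma)/e^{-I}$ is of order $I^{\frac{1}{2H}-1}$ as $\sigma\to\infty$ (see H\"usler and Piterbarg~\cite{HP99}). Negative correlations, i.e., small $H$, can thus produce arbitrarily high powers of $I$.

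\section{Queueing Model}\label{sec:model}
Time is continuous. An \textit{arrival process} $A(t)$, $t\in\mathbb{R}$, has $A(0)=0$, right-continuous paths with left limits, stationary increments $A(s,t):=A(t)-A(s)$, and a finite non-negative mean rate. Negative increments are allowed, in order to include Gaussian models. The process is \textit{fluid} if $A(s,t)=\int_s^ta(v)dv$ for a stationary, measurable, and integrable rate $a(v)$.

A random vector $\xi$ is \textit{associated} if $E[\phi(\xi)\psi(\xi)]\geq E[\phi(\xi)]E[\psi(\xi)]$ for all bounded, coordinatewise non-decreasing $\phi$ and $\psi$. By truncation, the inequality extends to non-negative unbounded functions.

\begin{definition}{({\sc Tilt-Associated Traffic})}\label{def:ta}
An arrival process $A$ is tilt-associated if the following holds for all $\theta\geq0$ and $s\leq t$ with $E[e^{\theta A(s,t)}]<\infty$. Under the probability measure with density $e^{\theta A(s,t)}/E[e^{\theta A(s,t)}]$, the increments of $A$ over any finitely many disjoint intervals are associated.
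\end{definition}

The next result, proved in Appendix.A, indicates the scope of the definition.

\begin{proposition}{({\sc Examples and Closure})}\label{prop:class}
The following arrival processes are tilt-associated.
\begin{enumerate}
\item[(a)] Processes with independent increments.
\item[(b)] Gaussian processes with a convex variance function, such as fractional Brownian motion with $H\geq1/2$.
\item[(c)] Poisson session traffic: sessions start at the points of a Poisson process and carry i.i.d.\ non-negative traffic patterns of arbitrary shape. Examples are M/G/$\infty$ and Poisson cluster input.
\item[(d)] Fluids with rate $r(Z(t))$, where $Z$ is a stationary finite birth-death process and $r$ is non-decreasing. MMOO flows are an example.
\item[(e)] Stationary alternating renewal On-Off fluids whose On and Off periods have finite means and positive log-convex densities on $(0,\infty)$. Examples are hyperexponential, Weibull with shape at most $1$, and Pareto (Lomax) periods.
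\item[(f)] Sums of independent tilt-associated processes.
\item[(g)] $S(A(t))$, where $A$ is non-decreasing and tilt-associated, and $S$ is an independent non-decreasing arrival process with independent increments. An example is a Poisson packet stream modulated as in (d) or (e).
\end{enumerate}
\end{proposition}

\begin{lemma}{({\sc Convexity in Time})}\label{lm:convex}
If $A$ is tilt-associated and $\theta\geq0$, then $\Lambda(t):=\log E[e^{\theta A(t)}]$ is a non-decreasing convex function from $[0,\infty)$ to $[0,\infty]$.
\end{lemma}

\begin{IEEEproof}
Jensen's inequality gives $\Lambda\geq0$. Association gives $\Lambda(s+t)\geq\Lambda(s)+\Lambda(t)$, so $\Lambda$ is non-decreasing. If $\Lambda(t)<\infty$, we apply association to $e^{\theta A(-\delta,0)}$ and $e^{\theta A(t,t+\delta)}$ under the tilt by $A(0,t)$. This yields
\begin{equation*}
\Lambda(t+2\delta)-\Lambda(t)\geq2\left(\Lambda(t+\delta)-\Lambda(t)\right)~.
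\end{equation*}
Hence $\Lambda$ is monotone and midpoint convex, and therefore convex.
\end{IEEEproof}

It follows that $\alpha(\theta,t)$ is non-decreasing in $t$. We denote its limit by $\alpha(\theta)$.

The server has capacity $C$ and an infinite buffer. It is shared by a through aggregate $A_1$ and a cross aggregate $A_2$, which are \textit{independent and tilt-associated throughout the paper}. Their effective bandwidths are $\alpha_1$ and $\alpha_2$, and we write $A=A_1+A_2$ and $\alpha=\alpha_1+\alpha_2$. As in~\cite{CPS13}, scheduling enters through a time shift $u\in\mathbb{R}$. For $t\geq0$ let
\begin{equation*}
Y(t):=A_1(-t,0)+A_2(-t,u)-Ct~,\qquad V(t):=A(-t,0)-Ct~,
\end{equation*}
where $A_2(-t,u):=0$ if $u\leq-t$. The steady-state backlog is $Q=\sup_{t\geq0}V(t)$. Both $Y$ and $V$ are left-continuous, so their suprema over intervals reduce to suprema over countable sets.

For a fixed level $\sigma$ and for $\theta\geq0$, define the Chernoff exponents
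\begin{equation*}
f_t(\theta):=-\log E\left[e^{\theta(Y(t)-\sigma)}\right]~,\qquad g_t(\theta):=-\log E\left[e^{\theta V(t)}\right]~,
\end{equation*}
with values in $[-\infty,\infty)$. Thus $g$ is the instance $u=\sigma=0$ of $f$. We will use four properties.
\begin{enumerate}
\item[(P1)] $f_t(\theta)$ and $g_t(\theta)$ are concave in $\theta$ and vanish at $\theta=0$.
\item[(P2)] $g_t(\theta)$ is concave in $t$ and $g_0=0$. If $u\geq0$, then $f_t(\theta)$ is concave in $t$ as well.
\item[(P3)] If $u\geq0$, then $f_t\leq f_0+g_t$.
\item[(P4)] $g_{kt}(\theta/k)\geq g_t(\theta)$ for $k=1,2,\dots$
\end{enumerate}
Property (P1) is standard and (P2) is Lemma~\ref{lm:convex}. Property (P3) follows from association, since $Y(t)=Y(0)+V(t)$. For (P4), write $V(kt)$ as a sum of $k$ identically distributed increments $\xi_i$ and use $e^{\frac{\theta}{k}\sum\xi_i}\leq\frac1k\sum e^{\theta\xi_i}$.

\section{SNC Bounds for Tilt-Associated Processes}\label{sec:bounds}
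We begin with a general sample-path bound. From it we derive an exponential bound and a dominant time-scale bound, and then per-flow delay bounds. The last three subsections concern tightness.

\subsection{Sample-Path Bounds}

\begin{theorem}{({\sc Sample-Path Bound})}\label{th:spb}
Let $A_1$ and $A_2$ be independent and tilt-associated, let $u,\sigma\in\mathbb{R}$, and let $\T\subseteq[0,\infty)$ be an interval or a countable set. For every $\theta>0$, Eq.~(\ref{eq:env}) holds, and
\begin{equation}
\P\left(\sup_{t\in\T}Y(t)>\sigma\right)\leq\sup_{t\in\T}E\left[e^{\theta(Y(t)-\sigma)}\right]~.\label{eq:sup}
\end{equation}
More generally, for every probability measure $\pi$ on $(0,\infty)$,
\begin{equation}
\P\left(\sup_{t\in\T}Y(t)>\sigma\right)\leq\sup_{t\in\T}\left(\int e^{f_t(\theta)}\pi(d\theta)\right)^{-1}.\label{eq:mix}
\end{equation}
\end{theorem}

\medskip

Eq.~(\ref{eq:sup}) uses the same moment generating functions as the Union Bound, with the sum replaced by a supremum. Eq.~(\ref{eq:mix}) additionally lets different time scales rely on different values of $\theta$.

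\begin{IEEEproof}
Fix times $0\leq t_1<\dots<t_k$ and real thresholds $b_1,\dots,b_k$. Define
\begin{equation*}
F_0:=\emptyset~,\qquad F_i:=\bigcup_{j\leq i}\left\{Y(t_j)>b_j\right\}~,\qquad m_i(\theta):=E\left[e^{\theta Y(t_i)}\right]~.
\end{equation*}
We claim that for every $\theta>0$
\begin{equation}
\sum_{i=1}^k\P\left(F_i\setminus F_{i-1}\right)\frac{e^{\theta b_i}}{m_i(\theta)}\leq1~.\label{eq:wald}
\end{equation}
By Lemma~\ref{lm:convex}, the indices with $m_i(\theta)=\infty$ form a final segment. Their terms vanish, so we may assume that all $m_i(\theta)$ are finite.

Let $M_i:=e^{\theta Y(t_i)}/m_i(\theta)$, and let $\P_i$ be the measure with density $M_i$, with expectation $E_i$. Cut the time axis at $0,u,-t_1,\dots,-t_k$, and collect the increments of $A_1$ and $A_2$ over the bounded pieces in a vector $\xi$. Under $\P_i$ the two processes remain independent, and each is tilted over a single, possibly empty, interval. Hence $\xi$ is associated under $\P_i$.

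The indicator of $F_i$ is a non-decreasing function of $\xi$. So is $M_{i+1}/M_i$, because $Y(t_{i+1})-Y(t_i)$ is a constant plus a sum of coordinates of $\xi$. Since $E_i[M_{i+1}/M_i]=1$, we obtain
\begin{equation*}
E\left[M_{i+1}1_{F_i}\right]=E_i\left[\frac{M_{i+1}}{M_i}1_{F_i}\right]\geq\P_i(F_i)=E\left[M_i1_{F_i}\right]~.
\end{equation*}
Adding $E[M_{i+1}1_{F_{i+1}\setminus F_i}]$ to both sides and iterating gives
\begin{equation*}
1\geq E\left[M_k1_{F_k}\right]\geq\sum_{i=1}^kE\left[M_i1_{F_i\setminus F_{i-1}}\right]~.
\end{equation*}
On $F_i\setminus F_{i-1}$ we have $Y(t_i)>b_i$, which proves Eq.~(\ref{eq:wald}).

Now take $t_i\in\T$ and $b_i=\sigma$. The events $F_i$ do not depend on $\theta$, so we can integrate Eq.~(\ref{eq:wald}) against $\pi$:
\begin{equation*}
\P(F_k)\,\min_i\int e^{f_{t_i}(\theta)}\pi(d\theta)\leq1~.
\end{equation*}
Let the finite set of times increase to a countable set which determines the supremum. This proves Eq.~(\ref{eq:mix}), and a point mass $\pi$ gives Eq.~(\ref{eq:sup}).

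For Eq.~(\ref{eq:env}), take $u=0$, use only times with $m_i(\theta)<\infty$, and set $b_i=\sigma+\theta^{-1}\log m_i(\theta)$. Then Eq.~(\ref{eq:wald}) reads $\P(F_k)\leq e^{-\theta\sigma}$. Rational times suffice, because $A(-t,0)$ is left-continuous and $t\alpha(\theta,t)$ is non-decreasing in $t$.
\end{IEEEproof}

One choice of $\pi$ shows what it costs to optimize $\theta$ separately for each time scale.

\begin{corollary}\label{cor:cover}
In the setting of Theorem~\ref{th:spb}, let $x>0$ and $0<\theta_-\leq\theta_+$. Suppose that each $t\in\T$ has some $\theta_t\in[\theta_-,\theta_+]$ with $f_t(\theta_t)\geq x$. Then
\begin{equation*}
\P\left(\sup_{t\in\T}Y(t)>\sigma\right)\leq\left(1+x\log\frac{\theta_+}{\theta_-}\right)e^{-x}~.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Consider the measure with a unit atom at $\theta_-$ and density $x/\theta$ on $[\theta_-,\theta_+]$. Its mass is $1+x\log(\theta_+/\theta_-)$. By (P1), $f_t(\theta)\geq x\theta/\theta_t$ for $\theta\leq\theta_t$. The integral of $e^{f_t}$ is therefore at least
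\begin{equation*}
e^{x\theta_-/\theta_t}+\frac{x}{\theta_t}\int_{\theta_-}^{\theta_t}e^{x\theta/\theta_t}d\theta=e^x~.
\end{equation*}
Normalize the measure and apply Eq.~(\ref{eq:mix}).
\end{IEEEproof}

\subsection{Exponential Bounds}

\begin{theorem}{({\sc Exponential Bound with Multiplexing Gain})}\label{th:exp}
Let $A$ be tilt-associated, let $\gamma>0$ satisfy $\alpha(\gamma)\leq C$, and let $\sigma\geq0$. Then $\P(Q>\sigma)\leq e^{-\gamma\sigma}$. If $A$ is fluid, then also
\begin{equation}
\P(Q>\sigma)\leq2Ke^{-\gamma\sigma}~,\qquad\textrm{where}~K:=\inf_{s>0}E\left[e^{s(a(0)-C)}\right]~.\label{eq:cde}
\end{equation}
\end{theorem}

\medskip

The product $Ke^{-\gamma\sigma}$ is the Chernoff--dominant eigenvalue approximation of Elwalid~\et~\cite{EHLMW95}, in its basic form. The constant $K$ depends only on the marginal distribution of the rate. For $n$ i.i.d.\ fluid flows and $C=nc$ it equals $K_1^n$, where $K_1$ is the constant of one flow at capacity $c$. We have $K_1<1$ as soon as the rate has an exponential moment and a mean below $c$. For heterogeneous flows, $K=\inf_se^{-sC}\prod_jE[e^{sa_j(0)}]$.

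The proof treats the short time scales with the maximal ergodic inequality (see Appendix.B), and the long ones with Theorem~\ref{th:spb}.

\begin{IEEEproof}
Since $\alpha(\gamma,t)\leq C$, we have $g_t(\gamma)\geq0$ for all $t$. The first claim is thus Eq.~(\ref{eq:sup}) with $u=0$.

For the second, fix $s>0$ with $K(s):=E[e^{s(a(0)-C)}]<\infty$, and let $T:=s/\gamma$. By Jensen's inequality,
\begin{equation}
e^{sV(t)/t}\leq\frac1t\int_0^te^{s(a(-v)-C)}dv~.\label{eq:jensen}
\end{equation}
If $V(t)>\sigma$ for some $t\in(0,T]$, then the left-hand side exceeds $e^{\gamma\sigma}$. By the maximal ergodic inequality, this has probability at most $K(s)e^{-\gamma\sigma}$.

Taking expectations in Eq.~(\ref{eq:jensen}) at $t=T$ gives $E[e^{\gamma V(T)}]\leq K(s)$. The function $t\mapsto g_t(\gamma)$ is concave and non-negative on $[0,\infty)$, hence non-decreasing. Therefore $E[e^{\gamma V(t)}]\leq K(s)$ for all $t\geq T$. By Eq.~(\ref{eq:sup}), the probability that $V(t)>\sigma$ for some $t\geq T$ is also at most $K(s)e^{-\gamma\sigma}$. Adding the two bounds and minimizing over $s$ completes the proof.
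\end{IEEEproof}

\subsection{Dominant Time-Scale Bounds}
For long-range dependent traffic there is typically no $\gamma>0$ with $\alpha(\gamma)\leq C$. The next result does not need one.

\begin{theorem}{({\sc Dominant Time-Scale Bound})}\label{th:dts}
Let $A_1$ and $A_2$ be independent and tilt-associated, let $u\geq0$, and let $\T\subseteq[0,\infty)$ be an interval containing $0$. Let $I\in[2,\infty)$ satisfy $\sup_\theta f_t(\theta)\geq I$ for all $t\in\T$. Then
\begin{equation}
\P\left(\sup_{t\in\T}Y(t)>\sigma\right)\leq I\left(15\log I+R\right)e^{-I}~,\qquad\textrm{where}~R:=\int_{\{\theta>0\,:\,1<f_0(\theta)<I\}}\frac{d\theta}{\theta}~.\label{eq:dts}
\end{equation}
If $u=0$ and $\sigma>0$, then $R=\log I$. In particular, if $\sigma>0$ and the exponent $I$ from Eq.~(\ref{eq:infsup}) lies in $[2,\infty)$, then
\begin{equation}
\P(Q>\sigma)\leq16\left(I\log I\right)e^{-I}~.\label{eq:universal}
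\end{equation}
\end{theorem}

\medskip

The prefactor in Eq.~(\ref{eq:universal}) involves no time unit, load, or model parameter. The result even covers $A(s,t)=(t-s)\xi$ with a random constant $\xi$, for which the Union Bound was shown in~\cite{CPS13} to diverge. That process is tilt-associated because all its increments are non-decreasing functions of one random variable.

Corollary~\ref{cor:cover} alone is not sufficient, since the best $\theta$ may range over arbitrarily many orders of magnitude as $t$ varies. The following lemma handles the time scales at which the buffer no longer matters. The roles from the previous proof are now reversed: the maximal ergodic inequality takes care of the longest time scales.

\begin{lemma}\label{lm:long}
Let $y\geq2$. Let $\mathcal{S}$ be a finite set of times, each of which has some $\theta_t>0$ with $g_t(\theta_t)\geq y$. Then
\begin{equation*}
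\P\left(\max_{t\in\mathcal{S}}V(t)>0\right)\leq\left(4.4+e+2e(y-1)\log(y+1)\right)e^{-y}~.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $T:=\min\mathcal{S}$, which is positive because $g_0=0$, and let $k:=\lceil y\rceil$.

\textit{Times $t\leq kT$.} Let $\theta_+$ be the largest $\theta_t$ among these times. By (P2), $g_T(\theta_+)\geq0$. By (P4), $g_{kT}(\theta_+/k)\geq0$. By (P2) again,
\begin{equation*}
g_t(\theta_+/k)\geq0\qquad\textrm{for all}~t\leq kT~.
\end{equation*}
Set $\theta_-:=\theta_+/(ky)$. If $\theta_t<\theta_-$, then $\theta_-$ is a convex combination of $\theta_t$ and $\theta_+/k$ with weight at least $1-1/y$ on $\theta_t$. In this case (P1) gives $g_t(\theta_-)\geq y-1$. So every $t\in\mathcal{S}\cap[0,kT]$ reaches the exponent $y-1$ somewhere in $[\theta_-,\theta_+]$. Since $ky\leq(y+1)^2$, Corollary~\ref{cor:cover} with $u=\sigma=0$ bounds the contribution of these times by
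\begin{equation*}
\left(1+2(y-1)\log(y+1)\right)e^{1-y}~.
\end{equation*}

\textit{Times $t>kT$.} Let $\theta:=\theta_T$, and write $t=jT+s$ with an integer $j\geq k$ and $0\leq s<T$. If $V(t)>0$ then
\begin{equation*}
V(jT)>-j/\theta\qquad\textrm{or}\qquad V(jT+s)-V(jT)>j/\theta~.
\end{equation*}
The variables $\zeta_i:=e^{\theta(V(iT)-V((i-1)T))}$ form a stationary sequence with mean at most $e^{-y}$. In the first case, Jensen's inequality gives $\frac1j\sum_{i=1}^j\zeta_i>1/e$. By the maximal ergodic inequality, this happens for some $j$ with probability at most $e^{1-y}$.

For the second case, note that $g_s(\theta)\geq0$ for $s\leq T$ by (P2). By stationarity and Eq.~(\ref{eq:sup}), the probability for a fixed $j$ and some $s\leq T$ is at most $e^{-j}$. The sum over $j\geq k$ is at most $\frac{e}{e-1}e^{-y}$. The claim follows because $e+\frac{e}{e-1}<4.4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dts}]
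For $2\leq I\leq3$ the bound exceeds $1$. Let therefore $3\leq x<I$. By monotone convergence we may replace $\T$ by a finite subset containing $0$. For each $t\in\T$ choose $\theta_t>0$ with $f_t(\theta_t)\geq x$. We split the times according to the value of $f_0(\theta_t)$:
\begin{equation*}
\T_1:=\{t:f_0(\theta_t)\geq x\}~,\quad\T_2:=\{t:1<f_0(\theta_t)<x\}~,\quad\T_3:=\{t:f_0(\theta_t)\leq1\}~.
\end{equation*}

The set $\T_1$ contains $0$. Let $t^*$ be its largest element. By (P2), $f_t(\theta_{t^*})\geq x$ for all $t\leq t^*$. By Eq.~(\ref{eq:sup}), the level is crossed on $\T_1$ with probability at most $e^{-x}$.

By (P1), the set $\{1<f_0<I\}$ consists of at most two intervals. We apply Corollary~\ref{cor:cover} to each of them. The level is thus crossed on $\T_2$ with probability at most $(2+xR)e^{-x}$.

For $t\in\T_3$, (P3) gives $g_t(\theta_t)\geq x-1$. If the level is not crossed on $\T_1$, then $Y(0)\leq\sigma$, and $Y(t)>\sigma$ forces $V(t)>0$. We can therefore apply Lemma~\ref{lm:long} with $y=x-1$.

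Using $4.4e<12$, the three contributions add up to at most
\begin{equation*}
\left(15+e^2+xR+2e^2(x-2)\log x\right)e^{-x}\leq x\left(R+15\log x\right)e^{-x}~.
\end{equation*}
Here we used $15+e^2<4e^2\log3$ and $2e^2<15$. Letting $x\uparrow I$ proves Eq.~(\ref{eq:dts}).

If $u=0$ and $\sigma>0$, then $f_0(\theta)=\theta\sigma$. Hence $R=\log I$, and the hypothesis holds automatically at $t=0$. This gives Eq.~(\ref{eq:universal}).
\end{IEEEproof}

\subsection{Per-Flow Delay Bounds}
In this subsection $A_1$ and $A_2$ are also non-decreasing, and data is infinitely divisible. Let $W_1$ be the steady-state virtual delay of $A_1$, and let $d>0$. Set $\Delta=0$ for FIFO, $\Delta=\infty$ for static priority (SP) in favor of $A_2$, and $\Delta=d_1^*-d_2^*$ for earliest-deadline-first (EDF) with deadlines $d_1^*$ and $d_2^*$. The service processes of these schedulers~\cite{LGB11} yield, as derived in~\cite[Section~IV-A]{CPS13},
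\begin{equation}
\P(W_1>d)\leq\P\left(\sup_{t\geq0}Y(t)>Cd\right)\qquad\textrm{with}~u=\min\{\Delta,d\}~.\label{eq:delay}
\end{equation}
Theorem~\ref{th:spb} applies to this event for every $\Delta$. In the closed forms below, $\gamma>0$ is any value with $\alpha(\gamma)\leq C$.

\subsubsection{FIFO}
Here $u=0$. Theorem~\ref{th:exp} and Eq.~(\ref{eq:universal}) bound $\P(W_1>d)$ upon setting $\sigma=Cd$.

\subsubsection{SP, and EDF with $d_1^*>d_2^*$}
Here $u>0$, and Eq.~(\ref{eq:dts}) applies with $\sigma=Cd$. Moreover, $t\mapsto f_t(\gamma)$ is concave and bounded below by $\gamma(\sigma-u\alpha_2(\gamma))$, so it is smallest at $t=0$. Eq.~(\ref{eq:sup}) becomes
\begin{equation}
\P(W_1>d)\leq e^{\gamma u\alpha_2(\gamma,u)}e^{-\gamma Cd}~.\label{eq:sp}
\end{equation}

\subsubsection{EDF with $d_1^*<d_2^*$}
Let $w:=-\Delta>0$. For $t\leq w$, the process $Y(t)$ involves $A_1$ only. For $t\geq w$, a shift of the time origin gives the previous case with the flows exchanged, with shift $w$ and level $C(d+w)$. Theorem~\ref{th:dts} applies to each of the two ranges. Eq.~(\ref{eq:sup}) gives, for any $\theta>0$ with $\alpha_1(\theta,w)\leq C$,
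\begin{equation*}
\P(W_1>d)\leq e^{-\theta Cd}+e^{-\gamma(C-\alpha_1(\gamma,w))w}e^{-\gamma Cd}~.
\end{equation*}

\subsection{Comparison with the Martingale and Standard Bounds}
Consider $n$ i.i.d.\ MMOO flows with peak rate $P$, On probability $p$, per-flow capacity $c<P$, and utilization $\rho=pP/c<1$. The decay rate $\gamma$ of~\cite{CPS13} solves $\alpha(\gamma)=C$, as shown there. The constant from Eq.~(\ref{eq:cde}) is $K=K_1^n$ with
\begin{equation*}
K_1=\inf_{s>0}e^{-sc}\left(1-p+pe^{sP}\right)=\rho\left(\frac{\rho-p}{1-p}\right)^{\frac p\rho-1}.
\end{equation*}
This is the constant of~\cite[Theorem~1]{CPS13}. Up to a factor of $2$, the FIFO Martingale bound is therefore an instance of Theorem~\ref{th:exp}, which needs neither identical flows nor exponential sojourn times.

In contrast, the prefactor of the Standard bound in~\cite[Theorem~2]{CPS13} is at least $e/(1-\rho)$. We also note that the bound $e^{-\gamma\sigma}$ is attained by Brownian traffic. For identical MMOO flows and moderate $n$, the Martingale bounds may well be smaller than Eqs.~(\ref{eq:dts})--(\ref{eq:universal}).

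\subsection{Many-Sources Asymptotics}
Let $(A_1,A_2)$ be the sum of $n$ independent copies of a fixed pair of flows. Let $C=nc$ and $\sigma=nb$ with $b>0$, and fix $u\geq0$. Denote by $Y^{(1)}$ and $f^{(1)}$ the quantities for $n=1$, and assume that $I_1(b):=\inf_t\sup_\theta f_t^{(1)}(\theta)$ lies in $(0,\infty)$. Then $f=nf^{(1)}$, and we can take $I=nI_1(b)$.

Jensen's inequality gives $f_0^{(1)}(\theta)\leq\theta(b-E[Y^{(1)}(0)])$. The domain of integration in $R$ thus lies above a constant times $1/n$. It is also bounded, uniformly in $n$, when $|f_0^{(1)}(\theta)|\to\infty$ as $\theta\to\infty$. This holds unless $b$ is both the essential supremum and an atom of $Y^{(1)}(0)$. Apart from that case, $R\leq\log n+\mathcal{O}(1)$ and
\begin{equation*}
\P\left(\sup_{t\geq0}Y(t)>nb\right)=\mathcal{O}\left(n\log n\right)e^{-nI_1(b)}~.
\end{equation*}
Conversely, Cram\'er's theorem at a fixed $t$ bounds the same probability from below by $e^{-nI_1(b')-o(n)}$, for every $b'>b$. The exponent is therefore exact wherever $I_1$ is right-continuous. For delays, this exactness concerns the right-hand side of Eq.~(\ref{eq:delay}).

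\subsection{Optimality of the Prefactor}
The factor $I\log I$ counts about $I$ relevant windows in each of about $\log I$ octaves of time. We now show that all of them can contribute separately.

\begin{theorem}{({\sc Lower Bound})}\label{th:opt}
There are stable queues with Poisson session traffic for which the exponent $I$ from Eq.~(\ref{eq:infsup}) is finite and arbitrarily large, and
\begin{equation*}
\P(Q>\sigma)\geq\frac{1}{600}\left(I\log I\right)e^{-I}~.
\end{equation*}
\end{theorem}

\medskip

In the construction, each session barely overflows the buffer. Only windows which almost coincide with the session can detect this.

\begin{IEEEproof}
Let $C=1$ and $\sigma=2$, and let $L$ be large. A session of type $T\in[1,\sqrt L]$ sends a batch of size $1$, then fluid at rate $1$ for a time $T$, and finally a batch of size $1+T/L\leq3/2$. Its volume is at most $v:=\sqrt L+3$. Sessions with type in $dT$ start at rate $q(T)dT$, where
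\begin{equation*}
q(T):=\frac{L^2e^{-L}}{100\,T^2}~.
\end{equation*}
The mean traffic rate $r$ is at most $vL^2e^{-L}$, so the queue is stable.

\textit{The overflow probability.} If a session of type $T$ ended less than $T/L$ time units ago, then $Q>2$. The number of such sessions is Poisson with mean $\int q(T)\frac TLdT=\frac{1}{200}(L\log L)e^{-L}$. Hence
\begin{equation}
\P(Q>2)\geq\frac{1-o(1)}{200}(L\log L)e^{-L}~.\label{eq:lower}
\end{equation}
The same event shows that $\P(V(t)>2)>0$ for some $t$, so $I<\infty$.

\textit{The exponent.} Fix a window of length $t>0$, and let $\theta:=L/(2+t)$. Let $w(T,z)$ be the traffic which a session of type $T$, started at time $z$, sends in the window. By the exponential formula for Poisson processes,
\begin{equation*}
\theta\left(2+t-t\alpha(\theta,t)\right)=L-J~,\qquad J:=\iint\left(e^{\theta w(T,z)}-1\right)q(T)\,dz\,dT~.
\end{equation*}
We show that $J\leq1$ for large $L$, uniformly in $t$.

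If $t\geq2v$, then $\theta w\leq L/2$, and so $e^{\theta w}-1\leq\theta we^{L/2}$. Therefore $J\leq\theta rte^{L/2}\leq Lre^{L/2}=o(1)$.

If $t<2v$, then $\theta\geq\sqrt L/3$. For the sessions which meet the window we use $e^{\theta w}-1\leq e^Le^{-\theta(2+t-w)}$. A session which is not contained in the window has a batch outside it, so $2+t-w\geq1/2$. Its starting time ranges over a set of measure at most $t+T\leq3v$. Such sessions contribute at most $3vL^2e^{-\sqrt L/6}=o(1)$ to $J$.

A session contained in the window has $1\leq T\leq t$, so that $\theta\geq L/(3t)$ and $\theta T/L\leq1$. For such a session $2+t-w=t-T-T/L$, and its starting time ranges over a set of measure $t-T$. Splitting the integral at $T=t/2$, we bound the contribution by
\begin{equation*}
\frac{eL^2}{100}\int_1^t\frac{(t-T)e^{-\theta(t-T)}}{T^2}dT\leq\frac{eL^2}{100}\left(\frac{4}{t^2\theta^2}+te^{-L/6}\right)\leq\frac{36e}{100}+o(1)~.
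\end{equation*}
Since $36e<100$, we get $J\leq1$ and thus $I\geq L-1$.

The function $(x\log x)e^{-x}$ decreases for $x\geq3$. Hence $(I\log I)e^{-I}\leq e(L\log L)e^{-L}$. The claim now follows from Eq.~(\ref{eq:lower}) and $200e<600$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
Positive correlation makes the Union Bound loose. We have shown that, in the form of tilt-association, it also provides a replacement. For this class of traffic, at a single node, the two classical estimates of the effective bandwidth theory become guarantees for finite systems. The large-buffer estimate holds as it stands, with an explicit multiplexing gain for fluids. The many-sources estimate holds up to a factor of order $I\log I$, which is optimal. Markovian, heavy-tailed On-Off, and self-similar flows from the class can be mixed freely, and only their moment generating functions enter the bounds.

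Several questions remain. We do not know whether the factor $2$ in Eq.~(\ref{eq:cde}) can be removed, or whether $R$ in Eq.~(\ref{eq:dts}) can be replaced by $\mathcal{O}(\log I)$ when $u>0$. Our class does not contain all Markov fluids, and it excludes negatively correlated traffic. Finally, end-to-end bounds involve windows with two free endpoints, to which the proof of Theorem~\ref{th:spb} does not directly apply.

\appendix

\subsection{Proof of Proposition~\ref{prop:class}}
Fix $\theta$ and the tilting interval $(s,t]$. Since sums of increments are non-decreasing functions of their terms, we may refine the given intervals so that each lies inside or outside $(s,t]$. The labels (F1)--(F5) refer to Appendix.B.

(a) The increments remain independent under the tilt, and (F1) applies.

(b) Convexity of the variance function makes increments over disjoint intervals non-negatively correlated. The tilt changes their means only, and (F3) applies.

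(c) The sessions, with their starting times, form a Poisson process with some intensity $\nu$. Let $w(\omega)$ be the traffic of a session $\omega$ in $(s,t]$. Comparing Laplace functionals shows that, under the tilt, the sessions form a Poisson process with intensity $e^{\theta w(\omega)}\nu(d\omega)$. Adding a session decreases no increment, so (F4) applies.

For (d) and (e) we use a common reduction. Suppose first that the rate is constant on finitely many slots, and is a non-decreasing function of slot variables with a log-supermodular law. The tilt multiplies this law by factors which depend on one slot each. This preserves log-supermodularity, so the increments are associated under the tilt, by (F2) and (F1). If such processes have uniformly bounded rates and their increments converge in law, then the tilted laws converge too. By (F1), association passes to the limit. It thus suffices to construct such approximations.

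(d) Use the rate $r(Z(i\delta))$ on the slot $(i\delta,(i+1)\delta]$, and let $\delta\to0$. The law of consecutive samples is the stationary probability of the first one times a product of transition probabilities. It is log-supermodular by (F5).

(e) Let $\tau$ be an On period. For $\varepsilon,\delta>0$ and $\ell\geq1$ put
\begin{equation*}
p(\ell):=\P\left((\ell-1)\delta<\tau-\varepsilon\leq\ell\delta\mid\tau>\varepsilon\right)~.
\end{equation*}
This sequence is log-convex, by the log-convexity of the density and the Cauchy--Schwarz inequality. As $\delta\to0$ we have $p(1)\to0$ and $p(2)/p(1)\to1$, so $p(2)\geq p(1)^2$ for small $\delta$. With the convention $p(0):=1$, the whole sequence $\log p(\ell)$, $\ell\geq0$, is then convex. Consequently
\begin{equation*}
\log p(\ell)=\sum_{k=1}^{\ell}(\ell-k+1)J_k~,
\end{equation*}
where $J_1=\log p(1)$ and, for $k\geq2$, $J_k=\log p(k)-2\log p(k-1)+\log p(k-2)\geq0$. Define $p'$ and $J_k'$ in the same way for the Off periods.

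Give a configuration $z\in\{0,1\}^{\{-N,\dots,N\}}$ the weight $\prod p(\ell)\prod p'(\ell')$, where the products run over the lengths of its maximal runs of ones and of zeros. A run of length $\ell$ contains $\ell-k+1$ blocks of length $k\leq\ell$. The logarithm of the weight is therefore
\begin{equation*}
\sum_B\left(J_{|B|}\prod_{i\in B}z_i+J'_{|B|}\prod_{i\in B}(1-z_i)\right)~,
\end{equation*}
where $B$ ranges over the blocks of consecutive slots. The terms with $|B|=1$ are affine, and all others are supermodular. So the weight is log-supermodular.

After normalization, this is the law of a slotted alternating renewal process which starts a period at slot $-N$ and is conditioned to end one at slot $N$. The type and the residual length of the current period form an irreducible, aperiodic, positive recurrent Markov chain. As $N\to\infty$, the law on any fixed set of slots hence tends to the stationary one. Finally let $\delta\to0$ and then $\varepsilon\to0$. The period lengths converge in law, and so do their means. The equilibrium residual periods thus converge as well, and with them the increments of the stationary source.

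(f) The summands remain independent under the tilt, and each is tilted over $(s,t]$. Now apply (F1).

(g) We may assume that $s<t$ and that $A$ does not vanish, since otherwise the tilt is trivial and we can take $\theta=0$. Then $\kappa:=\log E[e^{\theta S(1)}]$ is finite. Under the tilt, $A$ has its own tilted law with parameter $\kappa$, so its increments are associated. Given $A$, the increments of $S(A(\cdot))$ are independent. Each is stochastically non-decreasing in the corresponding increment of $A$. By the quantile transform, they are non-decreasing functions of the increments of $A$ and of independent uniform variables, and (F1) applies.\hfill$\Box$

\subsection{Review of Association and Ergodic Results}
\begin{enumerate}
\item[(F1)] A single random variable is associated. Association is preserved by joining independent vectors, by applying non-decreasing functions, and by convergence in law~\cite{EPW67}.
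\item[(F2)] A law $\mu$ on a finite product of finite chains is \textit{log-supermodular} if $\mu(z\vee z')\mu(z\wedge z')\geq\mu(z)\mu(z')$ for all $z,z'$. Such a law is associated~\cite{FKG71}. Burton and Waymire~\cite{BW86} used this criterion for renewal point processes with log-convex densities, and (e) above is an On-Off counterpart of their result.
\item[(F3)] A Gaussian vector with non-negative covariances is associated~\cite{Pitt82}.
\item[(F4)] Bounded non-decreasing functionals of a Poisson process with $\sigma$-finite intensity are non-negatively correlated~\cite[Chapter~20]{LP17}.
\item[(F5)] The transition probabilities of a continuous-time birth-death process satisfy $p_t(i,j)p_t(i',j')\geq p_t(i,j')p_t(i',j)$ for $i<i'$ and $j<j'$~\cite{KM59}.
\end{enumerate}
The \textit{maximal ergodic inequality} (see~\cite[Chapter~1]{Krengel85}) states that a stationary, non-negative, integrable sequence $\zeta_i$ satisfies
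\begin{equation*}
\P\left(\sup_{j\geq1}\frac1j\sum_{i=1}^j\zeta_i>\lambda\right)\leq\frac{E[\zeta_1]}{\lambda}\qquad\textrm{for all}~\lambda>0~.
\end{equation*}
Ergodicity is not required. The version for time averages of a measurable stationary process follows by applying it to averages over slots of length $2^{-k}$ and letting $k\to\infty$.

\end{document}
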